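# The Worst-Case Cost of One Alternating Minimization Cycle for Neural Networks with Low Rank Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sheen's alternating minimization (AM) method trains a ReLU network with a factored first layer by minimizing the regularized cross entropy in one weight at a time. Suppose there are $n$ samples, $H$ hidden neurons, $C$ classes, $J$ projection directions and $D\ge C$ features. A direct implementation can take order $n^2HCJD$ operations per cycle. It is shown that $nHCJD$ operations suffice, up to polylogarithmic factors in the sizes and the tolerance. Under the Strong Exponential Time Hypothesis (SETH), none of the five exponents can be lowered when the features form the outer loop. The lower bound is a worst case over data and starting weights, at inverse polynomial tolerance. It holds whether the global or the nearest local minimum is selected, and for two classes it holds in both loop orders. A two-class cycle becomes as cheap as back-propagation, up to logarithms, if the directions form the outer loop and any approximately stationary, non-ascending update is accepted. Under SETH, neither change suffices alone.

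**Keywords:** alternating minimization, low rank weights, exact line search, cross entropy, fine-grained complexity.

**AMS subject classifications:** 68Q17, 65K10, 90C26.

## 1 Introduction

Training a network one weight at a time removes the need for a learning rate, but it replaces each gradient step by many small optimization problems. Sheen [11] carried out this program for a brain wave classifier that projects its input onto $J$ learned directions before a hidden ReLU layer. Each one-variable sub-problem is piecewise convex, and is solved by bisection on every piece. The algorithm in [11] selects the global minimum, while its convergence analysis selects the nearest local minimum. In the reported experiments, an AM cycle took up to ten times as long as an epoch of stochastic gradient descent. In this paper, I determine how much of this gap a better implementation can remove in the worst case.

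Back-propagation costs $O(n(JD+JH+HC))$ operations. In AM, each of the $JD$ projection weights has a sub-problem with up to $nH+1$ pieces, and evaluating the objective on one piece involves $nC$ logits. A direct implementation therefore spends order $n^2HCJD$ operations on a cycle.

Up to logarithmic factors, I prove the following: 1) *for $D\ge C$, a cycle with either selection rule can be done in time $nHCJD$*; 2) *under SETH and at inverse polynomial tolerance, this is optimal in all five exponents when the features form the outer loop, and for two classes in either loop order*; 3) *for two classes, the cost of back-propagation is reached by relaxing the selection rule and looping over the directions first, and under SETH neither change is enough without the other.*

When all five sizes are about $N$, the cycle in 2) thus takes time $N^{5\pm o(1)}$, against $O(N^3)$ for a gradient. A cycle on the unfactored network takes only $N^{4+o(1)}$. In the worst case, the factorization makes AM slower by a factor of about $J$.

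Piecewise convexity of ReLU objectives was also studied by Rister and Rubin [8]. Problems with cheap coordinate updates are surveyed in [7], and networks with cheap local line searches are identified in [10]. Both works cache intermediate products, as I do. The closest lower bound known to me is due to Backurs, Indyk and Schmidt [1]: under SETH, the gradient of a one-hidden-layer network needs time close to the number of samples times the number of neurons. That bound stops at the cost of one gradient, so it cannot separate AM from gradient descent. Hardness results for global training [3] and for stationarity testing [13] concern many weights at once, whereas here every sub-problem has one variable.

Several tools are borrowed. Local expansions on a dyadic partition come from fast summation methods [4, 9]. The link between SETH and orthogonal vectors is due to Williams [12]. Letting a translation choose a pair of vectors is a device from geometric lower bounds such as [2].

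Section 2 defines the model and proves the upper bounds. Section 3 proves the lower bounds, first for two classes and then for many. Section 4 discusses their scope.

## 2 Neural Network and Fast Solution of the Sub-problems

### 2.1 Classification Model and Selection Rules

The data are $x_m\in\mathbb R^D$ with labels $c_m$, $m=1,\dots,n$. Each class has $M=n/C$ samples. With $\phi(u)=\max(u,0)$, the logits and the objective of [11] are

$$z_c(x)=b_c+\sum_{i=1}^H w_{ci}\,\phi\Big(\sum_{j=1}^J r_{ij}\,(p_j\cdot x)\Big),\tag{2.1}$$

$$Q=\frac12\|(b,w,r,p)\|^2+\sum_{m=1}^n\Big(\log\sum_{c=1}^C e^{z_c(x_m)}-z_{c_m}(x_m)\Big).\tag{2.2}$$

The regularization parameter is $1$, as in the experiments of [11]. I call the sum over $m$ the *data term*.

A *cycle* updates each entry of $b$, then of $w$, then of $p$, then of $r$. In *feature order*, the outer loop over the $p_{jk}$ runs over $k\le D$. In *direction order*, it runs over $j\le J$. The loop bounds in Algorithm 1 of [11] indicate the first order and its index names suggest the second, so I treat both.

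Let $\varepsilon$ be the tolerance, with $1/\varepsilon$ an integer. All input numbers are multiples of $\varepsilon$ of modulus at most $1/\varepsilon$. Put $L=\log(nHCJD/\varepsilon)$, and let $\tilde O$ hide powers of $L$.

Let $g$ be $Q$ as a function of the weight being updated, whose present value is $t_0$. Call $t$ *$\varepsilon$-stationary* if the one-sided derivatives satisfy $g'_-(t)\le\varepsilon$ and $g'_+(t)\ge-\varepsilon$. An update may return any number within $\varepsilon$ of a point $t$ that obeys the chosen rule:

- **(G), global minimum:** $g(t)\le\min g+\varepsilon$.
- **(N), nearest local minimum:** $t$ is $\varepsilon$-stationary, and $|t-t_0|\le|t^*-t_0|+\varepsilon$ for every local minimizer $t^*$.
- **(A), any non-ascending stationary point:** $t$ is $\varepsilon$-stationary, and $g(t)\le g(t_0)+\varepsilon$.

The convex sub-problems in $b$ and $w$ always use (G).

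If the data term is $\kappa$-Lipschitz in the weight, then every rule returns a value of modulus at most

$$2\kappa+3\sqrt\varepsilon.\tag{2.3}$$

Indeed, (G) gives $t^2/2-\kappa|t|\le\varepsilon$, and $\varepsilon$-stationarity gives $|t|\le\kappa+\varepsilon$. For $p_{jk}$ one may take

$$\kappa=2\sum_{m,i}|r_{ij}x_{mk}|\max_c|w_{ci}|.\tag{2.4}$$

For $b$, $w$ and $r$, the constant $\kappa$ is likewise polynomial in the sizes, the data and the other groups of weights. Throughout a cycle, the search can therefore be confined to $[-R,R]$, where $R=2^{O(L)}$ is a power of two. My algorithms round each new weight to a multiple of $\varepsilon$, so all projections, pre-activations and logits have $O(L)$ bits.

### 2.2 Tabulating the Cross Entropy

For the squared loss, one can pass through the sorted breakpoints while updating the coefficients of a quadratic. Sums of cross entropies have no such short formula. The next result supplies an approximate one.

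**Proposition 2.1.** *Fix a constant $A$. Let $f_c(t)=a_c+\beta_ct$, $c=1,\dots,C$, have rational coefficients of $O(L)$ bits, and let $F=\log\sum_ce^{f_c}$. In time $\tilde O(C)$ one can compute a piecewise polynomial that approximates $F$, and whose derivative approximates $F'$, within $2^{-AL}$ on $[-R,R]$. It has $\tilde O(C)$ pieces of degree $O(L)$, with dyadic endpoints and coefficients of $L^{O(1)}$ bits.*

Proof: Compute the envelope $E=\max_cf_c$, which has fewer than $C$ corners. Let $K$ be an integer of size a large constant times $L$. Each set $I_c=\{E-f_c\le K\}$ is an interval, found by binary search.

Call a closed interval $I$ *flat* if the slope jumps of $E$ in the concentric triple $3I$ add up to at most $1/|I|$. Starting from $[-R,R]$, halve every interval that is not flat. The resulting tree has depth $O(L)$. A point lies in at most four triples of one level, so there are $O(CL)$ leaves.

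I claim that each $I_c$ meets only $O(KL)$ leaves. Consider the intervals of length $h$ that meet $I_c$. All but $O(1)$ of them satisfy $5I\subset I_c$. The convex function $E-f_c$ takes values in $[0,K]$ on $I_c$. At distance at least $h$ from the ends of $I_c$, its slopes therefore lie in $[-K/h,K/h]$, and its jumps total at most $2K/h$. Hence at most $8K+O(1)$ of these intervals are not flat. Every leaf other than the root has a parent that is not flat, and the claim follows.

On a leaf $I$, keep only the indices $c$ for which $I_c$ meets $I$. This changes $F$ and $F'$ by at most $2^{O(L)}e^{-K}$. Let $\beta$ be a slope of $E$ in $I$. For a kept index and $t\in I\cap I_c$, flatness gives

$$0\le(E-f_c)(t\pm|I|)\le K+1\pm(\beta-\beta_c)|I|.$$

Thus $|\beta_c-\beta|\,|I|\le K+1$.

Cut $I$ into $O(K)$ dyadic parts of equal length $h\le|I|/(4K+4)$. On a part with midpoint $t_1$, the truncated $F$ is an affine function plus

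$$\log\sum_c\pi_c\,e^{(\beta_c-\beta)(t-t_1)},$$

where $\pi$ is a probability vector. For complex $|t-t_1|\le h$, the sum is within $e^{1/4}-1<1/2$ of $1$. Its logarithm is thus analytic and bounded by $1$. By Cauchy's estimates, the Taylor polynomial of degree $K$ has error at most $2^{-K}$ on the part, and its derivative has error $O(K2^{-K}/h)$.

The coefficients follow from the first $K$ moments of $h(\beta_c-\beta)$ under $\pi$, by power series arithmetic with $L^{O(1)}$ bits. The work on a leaf is $L^{O(1)}$ per kept index. By the claim, the total is $\tilde O(C)$. □

### 2.3 Global and Nearest Minima

Algorithm 1 performs the bisections of [11] on a table that is built once per sub-problem.

> **Algorithm 1: one update under rule (G) or (N).**
>
> 1. For each sample, sort its breakpoints and compute its affine logits on every piece by running sums.
> 2. Apply Proposition 2.1 to each such piece, restrict the result to the piece, and subtract the logit of the label.
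> 3. Sort all endpoints. Add the polynomials and $t^2/2$ by keeping a running sum of coefficients.
> 4. Using this table, run bisection on every convex piece of $g$.
> 5. Select a point according to the rule, and round it.

**Theorem 2.1.** *Under rule (G) or (N), an entry of $p$ can be updated in time $\tilde O(nHC)$, and any other weight in time $\tilde O(nC)$. If $D\ge C$, a cycle in either order takes time $\tilde O(nHCJD)$.*

Proof: Store all projections, pre-activations and logits. They can be initialized within the time of a cycle and refreshed within the time of an update.

Along an entry of $p$, a sample has at most $H+1$ affine pieces. Along any other weight it has at most two. Steps 1–3 therefore take the stated time. Afterwards $g$, up to an additive constant, and $g'_\pm$ can be evaluated within $n2^{-AL}$ in time $\tilde O(1)$.

On each convex piece, $1\le g''\le2^{O(L)}$. For $A$ large, bisection thus finds an interior point within $2^{-A'L}$ of the minimizer over the piece, where $A'$ is any desired constant. For (G), take the point with the least tabulated value.

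For (N), form a list of candidates. Include each breakpoint whose tabulated derivatives pass the stationarity test with $\varepsilon/2$. Include each bisection point whose tabulated derivative has modulus at most $\varepsilon/2$. Every candidate is $\varepsilon$-stationary, and every local minimizer lies within $\varepsilon$ of a candidate. The candidate nearest to $t_0$ obeys (N). □

In the unfactored network, a first-layer weight affects a single neuron. The same proof gives it a cycle in time $\tilde O(nHCD)$ when $D\ge C$.

### 2.4 A Cycle at the Cost of a Gradient

**Theorem 2.2.** *Under rule (A) and in direction order, a cycle takes time $\tilde O(nC(JD+JH+HC))$. For bounded $C$, this is the cost of back-propagation up to logarithmic factors.*

Proof: While $p_j$ is updated, the logits of sample $m$ are a fixed piecewise affine function of the scalar $p_j\cdot x_m$. Tabulate these functions once per direction, and refresh the pre-activations and logits when the direction is finished. This costs $\tilde O(nHC)$ per direction. One evaluation of $g$ then costs $\tilde O(nC)$, as it does for an entry of $r$. The entries of $b$ and $w$ are covered by Theorem 2.1.

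It remains to satisfy (A) with $O(L)$ evaluations. Put $\delta=\varepsilon/12$, and let $\hat g$ be a deterministic approximation of $g$ within $\delta^2$. Maintain three points of $\delta\mathbb Z$ whose middle point has the least value of $\hat g$, starting from $(-R,t_0,R)$ with $R$ large enough. Evaluate at the rounded midpoint of the longer side, and keep the better interior point with its two neighbors. The bracket shrinks by a constant factor every two steps.

The search ends at a point $t$ with $g(t)\le g(t_0)+2\delta^2$ and $g(t\pm\delta)\ge g(t)-2\delta^2$. The function $u\mapsto g(u)+3(u-t)^2$ therefore has an interior minimizer $t'$ on $[t-\delta,t+\delta]$. The point $t'$ is $6\delta$-stationary and $g(t')\le g(t)$. Rounding $t$ gives a valid update. □

## 3 Lower Bounds

SETH [5] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT in $v$ variables has no randomized $O(2^{(1-\delta)v})$ time algorithm. A tuple of binary vectors is *orthogonal* if its coordinatewise product, written with $\circ$, is zero. I use the following standard consequence of SETH.

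**Proposition 3.1** ([6, 12]). *Assume SETH. Fix $q\ge2$ and $\alpha_1,\dots,\alpha_q,\delta>0$. Given $q$ lists of $\lceil N^{\alpha_1}\rceil,\dots,\lceil N^{\alpha_q}\rceil$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2N\rceil$, no algorithm decides in time $O(N^{\alpha_1+\dots+\alpha_q-\delta})$ whether some choice of one vector per list is orthogonal.*

For unequal list sizes, one sparsifies the formula and splits its variables in the proportions $\alpha_1:\dots:\alpha_q$. Each partial assignment is then mapped to the indicator of the clauses it fails to satisfy.

**Theorem 3.1.** *Assume SETH. Fix $\delta>0$ and positive $\alpha_1,\dots,\alpha_4$. Consider inputs where $n,H,J,D$ equal $N^{\alpha_1},\dots,N^{\alpha_4}$ up to polylogarithmic factors. The following hold for each of the rules (G) and (N).*

*(i) For $C=2$, no algorithm performs a cycle in time $(nHJD)^{1-\delta}L^{O(1)}$, in either order.*

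*(ii) If $C=N^{\alpha_5}$ up to polylogarithmic factors, with $0<\alpha_5\le\alpha_1$, no algorithm performs a cycle in feature order in time $(nHCJD)^{1-\delta}L^{O(1)}$.*

*The hard inputs have centered data, equal class sizes, prescribed starting weights and $\varepsilon=N^{-O(1)}$.*

In the proof, the weight $p_{jk}$ chooses two vectors, and the position along its line chooses two more. In (ii), the softmax compares their product with all vectors of the fifth list.

### 3.1 Prescribing the Sub-problems

A *pulse system* consists of the following:

- an even number $C$, and an integer $S>3$;
- $n_1$ test indices $m$, with integer offsets $o_m\ge1$;
- group indices $i\le H_0$, with integer offsets $o'_i\ge0$;
- bits $X_{mk},Z_{mkl},Y_{ijl}$, for $j\le J_0$, $k\le D_0$ and channels $0\le l\le d$;
- continuous *pulses* $\psi_{cl}$, $c\le C/2$, that vanish outside $[0,S]$ and are affine between the knots $0,1,2,3,S$.

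All counts and numbers are $N^{O(1)}$. The derivatives of the pulses are rationals with a common denominator $N^{O(1)}$. The *profile* of a pair $(j,k)$ is

$$\Lambda_{jk}(t)=\sum_m\log\Big(\frac12+\frac1C\sum_{c\le C/2}e^{z_{mc}(t)}\Big),\qquad z_{mc}(t)=\sum_{i,l}X_{mk}Z_{mkl}Y_{ijl}\,\psi_{cl}(t-o_m-o'_i).\tag{3.1}$$

It vanishes outside $[1,T]$, where $T=\max o_m+\max o'_i+S$.

A *slope* of a profile is any value given by the chain rule when each pulse may use either of its one-sided derivatives. This freedom is needed because rounding errors separate kinks that would otherwise coincide. Put $\mu=1/(100C)$, and classify profiles as follows.

| Rule | Quiet | Loud |
|---|---|---|
| (G) | $\Lambda_{jk}\ge0$ everywhere | $\min\Lambda_{jk}\le-2\mu$ |
| (N) | every slope is at most $\mu/2$ | $\Lambda'_{jk}\ge2\mu$ at some point of $\mathbb Z+\frac12$ |

**Proposition 3.2.** *Fix rule (G) or (N), and a pulse system in which every profile is quiet or loud. One can construct a centered data set with $C$ equal classes, starting weights, and a tolerance $N^{-O(1)}$, such that the result of any cycle in feature order reveals whether a loud profile exists. The construction takes time nearly linear in the size of its output, and*

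$$n\le2n_1+3C,\quad H=5(d+1)H_0,\quad J\le2J_0+d+2,\quad D\le(d+4)D_0.$$

*If $Z_{mkl}$ does not depend on $k$, the same can be done for direction order.*

Proof: Put $M=\lceil2n_1/C\rceil+2$, $n=MC$ and $\sigma=10nT/\mu$. Let $1/\eta$ be a sufficiently large integer of size $N^{O(1)}$, divisible by $C$ and by the common denominator of the pulses. Set $\varepsilon=\eta^6$. The notation $O^*$ hides fixed powers of $N$ that do not depend on $\eta$.

*Neurons.* There is a neuron $\nu=(i,l,s)$ for each group $i$, channel $l$ and knot $s$. Let $\bar w_{c\nu}$ be the jump of $\psi'_{cl}$ at $s$ for $c\le C/2$, and zero for $c>C/2$. Then

$$\psi_{cl}(t)=\sum_s\bar w_{c\nu}\,\phi(t-s),\qquad\sum_s\bar w_{c\nu}=\sum_ss\,\bar w_{c\nu}=0.\tag{3.2}$$

Start with $b=0$ and $w=\eta\bar w$.

*Offsets.* Add one index $m=*$, with $X_{*k}=-\sum_{m\ne*}X_{mk}$, $Z_{*kl}=1$ and $o_*=2n\sigma^2$. With $e_l$ a unit vector of $\mathbb R^{d+1}$, define vectors in $\mathbb R^{d+2}$ by

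$$\rho_\nu=(e_l,\ o'_i+s),\qquad y_{mk}=-\Big(\big(o_m+2\sigma^2(1-Z_{mkl})\big)_{l},\ 1\Big),\qquad y_{m,D_0+1}=0.$$

*Directions.* First come $J_0$ *scan directions*, with $r_{\nu j}=\sigma Y_{ijl}$. They are followed by $d+2$ *offset directions*, in which neuron $\nu$ has the entries $\eta\rho_\nu$.

*Features.* For each $k\le D_0$ in turn there is a *scan feature*, equal to $X_{mk}/\eta$ on sample $m$. It is followed by a block of $d+2$ *offset features*, equal to $y_{mk}-y_{m,k+1}$.

*Projection weights.* Between the offset directions and each block of offset features, $p$ starts as $\eta^{-2}$ times the identity. A *scan weight* joins a scan direction to a scan feature. It starts at $p^0=0$ under (G), and at $p^0=-\mu\sigma$ under (N).

In feature order, insert after each scan direction a copy of it multiplied by $\eta$. In direction order, do this for each scan feature instead. The weight visited immediately after a scan weight starts at $-p^0/\eta$, so the two cancel. All other entries of $p$ start at zero.

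*Labels.* Spread the test samples evenly over the classes $c>C/2$, and put sample $*$ in any class. Add to each class a *ballast* sample, equal to $-1/C$ times the sum of the test samples and sample $*$. Fill every class to size $M$ with zero vectors. The data are now centered, and the scan features of the ballast vanish.

*Step 1: $b$ and $w$ hardly move.* At the start, sample $m$ has pre-activations $\rho_\nu\cdot y_{m1}/\eta\le-1/\eta$. Only the ballast is active. Its activations $a_\nu$ lie between $1/(C\eta)$ and $O^*(1/\eta)$, and are affine in $s$. By (3.2), all logits vanish.

Let $P_c$ denote the softmax. The derivative of $Q$ in $b_c$ is $b_c-M+nP_c(b)$. If the other entries of $b$ lie in $[-\beta,\beta]$, so does the root of this derivative. An update misses the root by at most $3\sqrt\varepsilon$. Hence $b=O^*(\eta^3)$.

Let $\zeta$ be the logit vector of the ballast. The weight $w_{c\nu}$ moves only $\zeta_c$, and the derivative of $Q$ in it is $w_{c\nu}+a_\nu(CP_c(\zeta)-1)$. Suppose $\|\zeta\|_\infty\le\beta\le1$ before the update, and let $0<\theta\le1$. At $\zeta_c=\pm(\beta+\theta)$,

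$$\pm(CP_c(\zeta)-1)\ge\tanh(\theta/2),\qquad w_{c\nu}=O^*(\eta).$$

So some $\theta=O^*(\eta^2)$ brackets the minimizer. The tolerance adds $O^*(\eta^2)$ to $\zeta_c$. These increments are additive, so $\zeta=O^*(\eta^2)$ throughout. Dividing by $a_\nu$ gives

$$w=\eta\bar w+O^*(\eta^3).\tag{3.3}$$

*Step 2: the other entries of $p$ are erased.* The entries of $r$ are $O^*(1)$ in scan directions and $O^*(\eta)$ elsewhere. The data are $O^*(1/\eta)$ in scan features and $O^*(1)$ elsewhere. By (2.3), (2.4) and (3.3), every entry of $p$ other than a scan weight is $O^*(\eta)$ after its update.

*Step 3: a scan weight sees its profile.* Consider the scan weight $p_{jk}$, and suppose all earlier scan weights ended with modulus at most $\eta$. Put $t=\sigma(p_{jk}-p^0)$.

In feature order, the offset blocks before $k$ have been erased, and the remaining ones telescope to $y_{mk}$. In direction order, none has been erased, and they telescope to $y_{m1}=y_{mk}$. In both cases, $\eta$ times the pre-activation of neuron $\nu$ on sample $m$ is

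$$tX_{mk}Y_{ijl}-o_m-o'_i-s-2\sigma^2(1-Z_{mkl})+O^*(\eta),\tag{3.4}$$

with an error that does not depend on $t$.

On $|t|\le\sigma^2$, sample $*$ is inactive, and so is every neuron with $X_{mk}Z_{mkl}Y_{ijl}=0$. By (3.2)–(3.4), the data term has these properties on that interval:

(a) It is constant for $t\le1/2$. Everywhere, it equals that constant plus $\Lambda_{jk}(t)+O^*(\eta)$.

(b) Each one-sided derivative is within $O^*(\eta)$ of a slope of $\Lambda_{jk}$. At $t\in\mathbb Z+\frac12$, the derivative is $\Lambda'_{jk}(t)+O^*(\eta)$.

(c) For $t\ge T+1$, the derivative is $O^*(\eta^2)$.

For (b), note that every kink lies within $O^*(\eta)$ of its integer position. Near an integer, each pulse therefore contributes its left or its right derivative there. For (c), the five neurons of a pulse are all on or all off, and their weights $\bar w$ sum to zero.

*Step 4: rule (G).* The samples that depend on $p_{jk}$ have total loss at most $n(\log C+1)$ at $t=0$. The penalty $t^2/(2\sigma^2)$ therefore confines the selected point to $|t|\le\sigma^2$.

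If the profile is quiet, (a) shows that $1/2\le|t|\le\sigma^2$ raises the objective by at least $1/(8\sigma^2)-O^*(\eta)>\varepsilon$. The selected point thus lies where the data term is constant, and $|p_{jk}|\le3\sqrt\varepsilon\le\eta$.

If the profile is loud, the objective can be lowered by $2\mu-T^2/(2\sigma^2)-O^*(\eta)>\mu$. The selected point then has $t>1/2$, and $|p_{jk}|\ge1/(4\sigma)$.

*Step 5: rule (N).* The derivative of the penalty in $t$ is $-\mu+t/\sigma^2$.

Suppose the profile is quiet. By (b), the one-sided derivatives of the objective are below $-\mu/4$ on $[-\sigma^2,T+1]$, so this interval has no $\varepsilon$-stationary point. On $[T+1,\sigma^2]$, (c) shows that the derivative in $p_{jk}$ is $p_{jk}+O^*(\eta^2)$. Hence there is a local minimizer near $t=\mu\sigma^2$. Rule (N) must then select a point with $|t|\le\sigma^2$, and $|p_{jk}|=O^*(\eta^2)\le\eta$.

Suppose the profile is loud. The derivative of the objective is negative at $t=0$, and by (b) it is positive somewhere in $[1,T]$. A local minimizer lies in between. Rule (N) selects a point with $|t|\le T+1$, and $|p_{jk}|\ge1$.

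By induction, every scan weight before the first loud profile ends with modulus at most $\eta$. A loud profile therefore exists exactly when some scan weight ends the cycle with modulus at least $1/(4\sigma)$. □

### 3.2 Binary Classification

Let $u^1_m,u^2_i,u^3_j,u^4_k\in\{0,1\}^d$ form four lists, of sizes $n_0,H_0,J_0,D_0$. Give every vector an extra coordinate $l=0$ equal to $1$, which is ignored in orthogonality. This subsection and the next both use

$$S=3+4d/\mu^2,\quad o_m=(S+1)H_0\,m,\quad o'_i=(S+1)(i-1),\quad Y_{ijl}=u^2_{il}u^3_{jl}.$$

The *slots* $o_m+o'_i+[0,S]$ are disjoint. Within a slot, write $s=t-o_m-o'_i$ and

$$v=u^1_m\circ u^2_i\circ u^3_j\circ u^4_k,\qquad|v|=v_1+\dots+v_d.$$

Let $\tau$ be the tent on $[1,3]$ with $\tau(2)=1$.

Proof of Theorem 3.1(i): Take $C=2$. Use a test index $(m,l')$ with offset $o_m$ for each $m\le n_0$ and $0\le l'\le d$. Give it the bits $X=u^1_{ml'}u^4_{kl'}$, and $Z=1$ exactly when $l=l'$. Since $Z$ does not depend on $k$, Proposition 3.2 applies to both orders. With $\Delta(z)=\log\frac{1+e^z}2$, the profile in a slot is

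$$\Delta(\psi_0(s))+\sum_{l=1}^dv_l\,\Delta(\psi_l(s)).$$

For (G), take $\psi_0=-\tau$ and $\psi_l=\tau$ for $l\ge1$. If $|v|\ge1$, the profile is at least $\Delta(-\tau)+\Delta(\tau)\ge0$, by convexity. If $|v|=0$, it reaches $\Delta(-1)<-1/3$.

For (N), take $\psi_0=\tau/10$. For $l\ge1$, let $\psi_l(s)=-s$ on $[0,3]$ and let it return linearly to zero at $S$. If $|v|=0$, the derivative at $s=3/2$ is at least $1/20$. Now suppose $|v|\ge1$. Channel $0$ contributes positively to a slope only on $[1,2]$, and by at most $1/10$. There, another channel contributes at most $-\Delta'(-2)<-1/10$, and no channel $l\ge1$ contributes positively. Elsewhere every slope is at most $3d/(S-3)\le\mu/2$.

Under either rule, $\Lambda_{jk}$ is thus loud if $(j,k)$ extends to an orthogonal quadruple, and quiet otherwise. The sizes $n,H,J,D$ equal $n_0,H_0,J_0,D_0$ up to polylogarithmic factors. The input is written in time $\tilde O(nD+JD+JH+HC)$, which is polynomially smaller than $nHJD$. A faster cycle would contradict Proposition 3.1. □

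### 3.3 Multi-class Classification

Add a fifth list $u^5_c\in\{0,1\}^d$, $c\le C_0$, and write $v\cdot u^5_c=\sum_{l=1}^dv_lu^5_{cl}$. Use one test index for each $m$, with $X_{mk}=1$ and $Z_{mkl}=u^1_{ml}u^4_{kl}$. The profile in a slot is now

$$\log\Big(\frac12+\frac{\Sigma}{C}\Big),\qquad\Sigma=\sum_{c\le C/2}e^{z_c},\qquad z_c=\sum_{l=0}^dv_l\,\psi_{cl}(s).$$

Since $v_0=1$, I can specify the pulses by giving logits that are affine in $v_1,\dots,v_d$. Let $K=1/\mu$. Let $\chi$ be the trapezoid that equals $1$ on $[1,3]$ and vanishes at $0$ and $S$.

Proof of Theorem 3.1(ii): For (N), take $C=2C_0$ and

$$z_c=\tau(s)-K\chi(s)\,(v\cdot u^5_c).$$

If some $v\cdot u^5_c$ vanishes, then $\Sigma\ge1$ at $s=3/2$. The derivative there is $\Sigma/(C_0+\Sigma)\ge1/C\ge2\mu$.

Otherwise $z_c\le1-K$ on $[1,3]$, so $\tau$ contributes at most $e^{1-K}\le\mu/4$ to any slope. The terms with $\chi$ contribute at most $Kd/(S-3)=\mu/4$.

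Rule (G) needs a different idea. A large logit for a wrong class raises the loss, and a global minimizer ignores such a bump. I therefore let the softmax count the vectors that are *not* orthogonal to $v$, using the familiar splitting of an OR according to its first true term. For $c\le C_0$ and $1\le h\le d$, put

$$V_{ch}=1-v_hu^5_{ch}+\sum_{1\le l<h}v_lu^5_{cl}\ \in\{0,\dots,d\}.$$

This vanishes exactly when $h$ is the first index with $v_hu^5_{ch}=1$. So the number of zeros of $V$ is the number of $c$ with $v\cdot u^5_c>0$.

Take $C=2dC_0$, and index the first $C/2$ classes by the pairs $(c,h)$. Choose a rational $\gamma$ of $O(\log N)$ bits with $d\le e^\gamma\le d(1+1/(4C_0))$, and set

$$z_{ch}=\chi(s)\,(\gamma-KV_{ch})+Kd\,\big(\chi(s)-\tau(s)\big).$$

Outside $[1,3]$, all these logits are nonnegative, and so is the profile. On $[1,3]$, one has $z_{ch}\ge\gamma-KV_{ch}$, with equality at $s=2$.

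If every $v\cdot u^5_c$ is positive, then $\Sigma\ge e^\gamma C_0\ge C/2$ on $[1,3]$, and the profile is nonnegative throughout the slot. Otherwise, at $s=2$,

$$\Sigma\le e^\gamma\big(C_0-1+dC_0e^{-K}\big)\le d\Big(1+\frac1{4C_0}\Big)\Big(C_0-\frac34\Big)\le\frac{C-d}2.$$

The profile is then at most $-d/(2C)\le-2\mu$.

Under either rule, $\Lambda_{jk}$ is loud if $(j,k)$ extends to an orthogonal quintuple, and quiet otherwise. Since $C_0\le n_0$, the five network sizes equal the five list sizes up to polylogarithmic factors. Propositions 3.1 and 3.2 finish the proof as in (i). □

The theorem covers the architecture $J=C-1$, $H=2J$ used in [11]. Take $\alpha_2=\alpha_3=\alpha_5$, and repeat vectors of the fifth list until $C>\max(J,H)$. Then append directions and neurons whose weights are zero.

### 3.4 The Role of the Loop Order

Theorem 3.1(i) shows that Theorem 2.2 needs the relaxed rule. It also fails in the other loop order.

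**Theorem 3.2.** *Assume SETH, and fix $\delta>0$. Let $C=2$ and $J=O(\log^2N)$, and let $n,H,D$ be fixed positive powers of $N$ up to polylogarithmic factors. No algorithm performs a cycle in feature order under rule (A) in time $(nHD)^{1-\delta}L^{O(1)}$.*

Proof: Take three lists $u^1_m,u^2_i,u^4_k$. Use the construction of Proposition 3.2 with one scan direction, one channel, $X=Y=1$ on the test samples, $\sigma=1$ and $p^0=-5/2$. The pulse is $\omega\tau$, where $\omega=1/(40nH)$. Replace the offset vectors by

$$\rho_\nu=(u^2_i,\ 1+s),\qquad y_{mk}=-(5\,u^1_m\circ u^4_k,\ 1),\qquad y_{*k}=-(0,1).$$

Steps 1 and 2 are unchanged. On a test sample, (3.4) becomes

$$t-1-s-5\,u^2_i\cdot(u^1_m\circ u^4_k)+O^*(\eta).$$

By (2.4), the data term is $1/4$-Lipschitz in the scan weight. Every $\varepsilon$-stationary point therefore has $|t-5/2|\le1/3$. On a neighborhood of this range, sample $*$ is inactive. So is every pair $(m,i)$ that is not orthogonal together with $k$, while an orthogonal pair sits on the rising side of its tent.

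If $k$ belongs to no orthogonal triple, the data term is constant there, and the scan weight ends with modulus at most $2\varepsilon$. For the first $k$ that belongs to one, the data term has derivative at least $\omega/2-O^*(\eta)$, and the scan weight ends below $-\omega/3$. Proposition 3.1 with $q=3$ applies. □

## 4 Concluding Remarks

I showed that the direct implementation of the AM cycle in [11] can be accelerated by a factor of $n$, up to logarithms. Under SETH, no further polynomial gain is possible in feature order, or in direction order with two classes. For two classes, the cost of a gradient is reached by changing both the selection rule and the loop order.

The lower bounds are conditional. They concern one cycle from specially chosen weights at inverse polynomial tolerance, and do not describe typical EEG data. The upper bounds carry large logarithmic factors, and I have not tested them numerically. I do not know whether the factor $C$ is necessary in direction order.
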